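# Near-Optimal Partitioned Threshold Functions for Secure Coded Boolean Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function can be evaluated on coded data, in the presence of Byzantine workers, by writing it as an OR of $D$ polynomial threshold functions of degree $d$ and applying Lagrange coded computing to each polynomial. The number of tolerated adversaries falls with $d$, and the number of arithmetic operations for decoding grows with $D$. For functions with $w$ satisfying inputs, Yang and Avestimehr obtained $d=\lfloor\log_2(w/D)\rfloor+1$. We show how far this tradeoff can be improved in the worst case over such functions. For every fixed $d\ge2$, we construct a scheme with $O(w/(\log w)^{d-1})$ polynomials and prove that this number is optimal within a factor $O(\log\log w)$. When $D\to\infty$ and $D=w^{\alpha+o(1)}$ with $0\le\alpha\le1$, the optimal degree is $(H^{-1}(1-\alpha)+o(1))\log_2w$, where $H$ is the binary entropy function. This leading term cannot be lowered by replacing the OR with a circuit of at most $w/(3\log_2w)$ two-input gates. We also show that two polynomials suffice for degree $\lfloor\log_3w\rfloor+1$.

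**Index Terms:** Boolean function, coded computing, polynomial threshold function, Byzantine security.

## I. Introduction

When a computation is distributed over untrusted workers, some of them may return false results. Lagrange Coded Computing (LCC) [2] protects polynomial computations against such workers. With $N$ workers and $K$ inputs, it evaluates a polynomial of degree $d$ correctly in the presence of up to

$$
\beta(d)=\Bigl\lfloor\frac{N-(K-1)d-1}{2}\Bigr\rfloor \tag{1}
$$

adversaries. Each additional unit of degree therefore costs about $(K-1)/2$ tolerated adversaries.

Boolean functions usually have high degree. Yang and Avestimehr [1] avoid this difficulty by letting the workers evaluate real polynomials of low degree whose signs determine the function. Suppose that $f$ has weight $w$, that is, $w$ satisfying inputs. Their *coded $D$-partitioned polynomial threshold function (PTF)* scheme divides these inputs into $D$ groups of equal size and recognizes each group by the sign of a polynomial of degree

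$$
d=\lfloor\log_2(w/D)\rfloor+1. \tag{2}
$$

The master decodes $D$ Reed–Solomon codewords and takes the OR of the signs. Thus $D$ trades decoding complexity against security.

Both endpoints of (2) are optimal in the worst case. One polynomial may need degree $\lfloor\log_2w\rfloor+1$ [3], and degree one may need $w$ polynomials [4]. In this paper we consider the range between them: *what is the least degree at which every function of weight at most $w$ is an OR of $D$ PTFs?*

### A. Main Contributions

We propose a scheme called *coded rank-partitioned PTF*. An arbitrary group is guaranteed a polynomial of degree $d$ only if it has fewer than $2^d$ points. Our scheme chooses the groups by following majority branches in a decision tree. The resulting group size is governed by

$$
B=\sum_{i=0}^{d-1}\binom{n}{i},\qquad n=\lceil\log_2w\rceil. \tag{3}
$$

Let $D^*(w,d)$ be the number of degree-$d$ PTFs that the OR needs in the worst case. We prove that, for $w\ge2$ and $1\le d\le n/4+1$,

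$$
\frac{w}{60B\log_2(120B)}\;\le\;D^*(w,d)\;\le\;\frac{16w}{B}.
$$

The upper bound does not depend on the number of variables. The lower bound holds for all $d$, and it allows arbitrary real coefficients and overlapping groups.

Our bounds determine the optimal degree to first order whenever $D\to\infty$. When the degree is $o(\sqrt{n/\log n})$, they place it within one of an explicit value. For fixed $D\ge2$ we improve (2) by a constant factor, but a gap to the lower bound remains. Table I summarizes the comparison.

| Regime | Quantity | Scheme of [1] | Proposed scheme | Outer bound |
|---|---|---|---|---|
| Fixed $d\ge2$ | $D$ | $\Theta(w)$ | $O\bigl(\frac{w}{(\log w)^{d-1}}\bigr)$ | $\Omega\bigl(\frac{w}{(\log w)^{d-1}\log\log w}\bigr)$ |
| $D=w^{\alpha+o(1)}$, $D\to\infty$ | $d/\log_2w$ | $1-\alpha$ | $H^{-1}(1-\alpha)$ | $H^{-1}(1-\alpha)$ |
| $D=\sqrt w$ | $d/\log_2w$ | $0.5$ | $0.110\ldots$ | $0.110\ldots$ |
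| $D=2$ | $d/\log_2w$ | $1$ | $0.630\ldots$ | $0.5$ |

*Table I. Worst-case parameters of an OR of $D$ degree-$d$ PTFs for functions of weight at most $w$, as $w\to\infty$.*

Finally, we extend the outer bound, with a further loss of at most a factor $O(\log w)$, to masters that combine the signs by a circuit of at most $w/(3\log_2w)$ two-input gates.

### B. Related Prior Work

The closest result on threshold representations is that of O'Donnell and Servedio [3], which settles $D=1$ and underlies (2). It combines the decision-tree rank of Ehrenfeucht and Haussler [5], Blum's conversion of trees to decision lists [6], and the conversion of decision lists to PTFs used by Klivans and Servedio [7]. Our Lemma 1 is a recursive form of this known argument. For $d=1$, Jeroslow's parity example [4] settles the worst case, and Zuev and Lipkin [8] studied random functions.

Our partition counts the mistakes of a majority predictor, as in the halving algorithm [9]. Lemma 2 has an algebraic counterpart: on any $2^n$ points of the cube, polynomials of degree at most $r$ span a space of dimension at least $\sum_{i\le r}\binom ni$ [10], [11], [12]. That result provides a large subset on which one can interpolate. Here we also need to control the sign at every other point of the cube.

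Our outer bound uses the theorem of Chow [13], extended to polynomials by Bruck [14], that a threshold function is determined by its low-order moments. It follows the strategy, familiar from the case $d=1$, of bounding the largest threshold set inside a random set. We choose the density of the random set so that this count nearly meets the construction.

Within coded computing, Soleymani et al. [15] improve on (1) by using list decoding with side information. Their work concerns the decoding of a given polynomial, whereas ours concerns the choice of polynomials. To our knowledge, (2) is the best previously published tradeoff in terms of the weight alone.

**Notation.** Logarithms are to base two, and $H^{-1}$ takes values in $[0,1/2]$. Throughout, $w\ge2$ and $d\ge1$ are integers, and $n$ and $B$ are as in (3). We write $V(j,r)=\sum_{i=0}^r\binom ji$, with $V(j,-1)=0$, so that $B=V(n,d-1)$. We use Pascal's rule $V(j+1,r)=V(j,r)+V(j,r-1)$ and the bounds

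$$
\frac{j-r+1}{r}\le\frac{V(j,r)}{V(j,r-1)}\le\frac{j+1}{r}\qquad(1\le r\le j). \tag{4}
$$

Both bounds follow from $\binom ji=\frac{j-i+1}{i}\binom j{i-1}$. For the first, sum over $1\le i\le r$. For the second, apply the identity to the last term of $V(j,r)$.

## II. System Model

We use the setting of [1]. A master wants the values of $f:\{0,1\}^m\to\{0,1\}$ on inputs $X_1,\dots,X_K$. It has $N$ workers, some of which may answer arbitrarily. The support of $f$ is $\mathrm{Supp}(f)=f^{-1}(1)$, and the weight of $f$ is the size of its support. We denote the $i$-th bit of $X$ by $X[i]$.

**Definition 1.** A *degree-$d$ threshold set* is a set $\{X\in\{0,1\}^m:P(X)>0\}$, where $P$ is a real polynomial of total degree at most $d$. A *$(D,d)$-representation* of $f$ writes $\mathrm{Supp}(f)$ as a union of at most $D$ such sets.

A representation with polynomials $P_1,\dots,P_D$ gives a coded computing scheme whenever $N\ge(K-1)d+1$. Let $u:\mathbb R\to\mathbb R^m$ be the polynomial curve of degree at most $K-1$ that takes the values $X_1,\dots,X_K$ at $K$ fixed points. Each worker stores the value of $u$ at its own evaluation point and returns the values of $P_1,\dots,P_D$ on this vector.

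Each $P_i\circ u$ has degree at most $(K-1)d$, so Reed–Solomon decoding recovers it despite $\beta(d)$ adversaries. The master then outputs $1$ for an input if and only if some $P_i$ is positive there. We call $\beta(d)$ the *security threshold* of the scheme. Its *decoding complexity* is that of $D$ Reed–Solomon decodings, which is $O(DN\log^2N\log\log N)$ arithmetic operations in the accounting of [1].

**Definition 2.** Let $D^*(w,d)$ be the least $D$ such that every Boolean function of weight at most $w$, on any number of variables, has a $(D,d)$-representation. Let $d^*(w,D)$ be the least $d\ge1$ with $D^*(w,d)\le D$.

The best security threshold that these schemes guarantee with $D$ codewords is therefore $\beta(d^*(w,D))$.

**Remark 1.** Our outer bounds concern masters that use only the signs of the decoded polynomials, as do all three Boolean schemes of [1]. Some restriction of this kind is needed for $D$ to measure the master's work. The single real number $\sum_i2^iX[i]$ determines $X$, but it leaves the master to evaluate $f$ itself.

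## III. Scheme: Coded Rank-Partitioned PTF

The following example shows why the choice of groups matters.

**Example 1.** Let $f$ have eight satisfying inputs $Y_v$, indexed by $v\in\{0,1\}^3$. The first three bits of $Y_v$ are $v$, and its other bits are arbitrary. For $D=2$, formula (2) gives degree three.

Let $E_v(X)=1-2\,\mathrm{dist}(X,Y_v)$, where the Hamming distance is written as an affine function of $X$. On the cube, $E_v$ is positive at $Y_v$ and negative elsewhere. For $A_1\gg A_2\gg A_3\gg1$, the quadratic polynomial

$$
A_1X[1]E_{100}(X)+A_2X[2]E_{010}(X)+A_3X[3]E_{001}(X)+E_{000}(X)
$$

is positive exactly at the four $Y_v$ whose index has at most one $1$. The other four points are handled symmetrically. Hence degree two suffices.

### A. Formal Description of Coded Rank-Partitioned PTF

**Definition 3.** The empty set has *rank* $-1$, and a single point has rank $0$. A set $T\subseteq\{0,1\}^m$ with $|T|\ge2$ has rank at most $r$ if some coordinate splits it into two nonempty parts, one of rank at most $r$ and the other of rank at most $r-1$.

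Thus, if two sets of ranks at most $r$ and $r-1$ lie on opposite sides of a coordinate, their union has rank at most $r$. This also holds when one of them is empty.

**Lemma 1** (after [3], [6], [7])**.** *If $T$ is nonempty and has rank at most $r$, there is an integer polynomial $P_T$ of degree at most $r+1$ that is positive on $T$ and negative on the rest of the cube. It satisfies $|P_T|<(2m)^{|T|}$ on the cube and can be evaluated in $O(m|T|)$ arithmetic operations.*

*Proof.* We use induction on $|T|$. For $T=\{Y\}$, take $P_T=1-2\,\mathrm{dist}(X,Y)$.

Otherwise, some coordinate $i$ splits $T$ into nonempty sets $T_0$ and $T_1$ of ranks at most $r$ and $r-1$. Let $z$ be whichever of $X[i]$ and $1-X[i]$ equals $1$ on $T_1$, and put

$$
P_T=P_{T_0}+(2m)^{|T_0|}\,z\,P_{T_1}.
$$

Where $z=0$, this has the sign of $P_{T_0}$. Where $z=1$, it has the sign of $P_{T_1}$, because $|P_{T_1}|\ge1$ and $|P_{T_0}|<(2m)^{|T_0|}$. The bounds on the degree, the magnitude and the number of operations follow from the same formula. ∎

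For a nonempty set $S$ and a point $Y\in S$, we define the *minority count* $\ell_S(Y)$ recursively. It is $0$ if $|S|=1$. Otherwise, split $S$ by its first nonconstant coordinate into $S_0$ and $S_1$ with $|S_0|\ge|S_1|$, breaking ties by a fixed rule, and set

$$
\ell_S(Y)=\begin{cases}\ell_{S_0}(Y),&Y\in S_0,\\ \ell_{S_1}(Y)+1,&Y\in S_1.\end{cases}
$$

Every minority step at least halves the set, so $\ell_S(Y)\le\log|S|$. Let

$$
L_r(S)=\{Y\in S:\ell_S(Y)\le r\}.
$$

Given $f$ and $d$, the scheme starts with $S=\mathrm{Supp}(f)$ and repeats the following round until $S$ is empty.

1. **Group selection:** Compute the minority counts in $S$ and take $T=L_{d-1}(S)$.
2. **Polynomial construction:** Add the polynomial $P_T$ of Lemma 1 to the representation.
3. **Removal:** Replace $S$ by $S\setminus T$.

The resulting polynomials are used as described in Section II.

### B. Security Threshold and Decoding Complexity

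We need to show that every selected group has low rank and is large. Let $G_r:[1,\infty)\to\mathbb R$ be the piecewise linear function through the points $(2^j,V(j,r))$, $j\ge0$.

**Lemma 2.** *For every nonempty $S$ and every $r\ge-1$, the set $L_r(S)$ has rank at most $r$ and at least $G_r(|S|)$ points.*

*Proof.* The case $r=-1$ is trivial, so let $r\ge0$. On $[2^j,2^{j+1}]$, the slope of $G_r$ is $V(j,r-1)/2^j$. This is nonnegative and nonincreasing in $j$. Hence $G_r$ is nondecreasing and concave. Moreover,

$$
G_r(2x)-G_r(x)=G_{r-1}(x)\qquad(x\ge1),
$$

since the two sides agree at powers of two and are linear between them. For $a\ge b\ge1$, concavity gives

$$
G_r(a+b)-G_r(a)\le G_r(2b)-G_r(b)=G_{r-1}(b). \tag{5}
$$

Now use induction on $|S|$. The claim holds for a single point because $G_r(1)=1$. For larger $S$,

$$
L_r(S)=L_r(S_0)\cup L_{r-1}(S_1).
$$

The two parts have ranks at most $r$ and $r-1$ and lie on opposite sides of a coordinate, so their union has rank at most $r$. Its size is at least $G_r(|S_0|)+G_{r-1}(|S_1|)$, which is at least $G_r(|S|)$ by (5). ∎

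**Theorem 1.** *For every $f$ of weight at most $w$ and every $d\ge1$, coded rank-partitioned PTF gives a $(D,d)$-representation with*

$$
D\le\frac1B+\sum_{j=0}^{n-1}\frac{2^j}{V(j,d-1)}. \tag{6}
$$

*It therefore achieves the security threshold $\beta(d)$ with $D$ codewords, provided $N\ge(K-1)d+1$. In particular,*

$$
D^*(w,d)\le\frac{2(n+1)w}{B}\ \text{ for all } d,\qquad D^*(w,d)\le\frac{16w}{B}\ \text{ for } d\le\frac n4+1.
$$

*Proof.* Put $r=d-1$. By Lemmas 1 and 2, every polynomial has degree at most $d$.

Suppose that a round reduces the size of $S$ from $x'$ to $x''$. Then $x'-x''\ge G_r(x')$. Since $G_r$ is nondecreasing, it follows that $\sum_{x''<x\le x'}1/G_r(x)\ge1$. Summing over the rounds gives

$$
D\le\sum_{x=1}^{2^n}\frac1{G_r(x)}.
$$

Grouping the terms with $2^j\le x<2^{j+1}$ proves (6).

Let $a_j=2^j/V(j,r)$. This sequence is nondecreasing by Pascal's rule, and $1/B\le a_n\le2w/B$. Hence $D\le(n+1)a_n\le2(n+1)w/B$.

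Now suppose $r\le n/4$, and let $j_0=\lfloor3n/4\rfloor\ge3r$. For $j\ge j_0$ we have $V(j,r-1)\le V(j,r)/2$, by (4) if $r\ge1$ and trivially if $r=0$. Thus $a_j\le\frac34a_{j+1}$ for these $j$, and

$$
\sum_{j=j_0}^{n-1}a_j\le3a_n,\qquad
\sum_{j<j_0}a_j\le\frac{3n}{4}\Bigl(\frac34\Bigr)^{n/4}a_n\le\frac{3a_n}{e\ln(4/3)}<4a_n.
$$

Adding the term $1/B$ gives $D\le8a_n\le16w/B$. ∎

**Example 2.** Take $N=100$, $K=10$ and $w=2^{20}$. With $D=1024$, formula (2) gives degree $11$ and security threshold $0$. For $d=5$, the right side of (6) is less than $300$. The proposed scheme therefore tolerates $27$ adversaries with fewer than $300$ codewords. To reach degree five, (2) requires more than $32{,}768$ codewords.

**Remark 2.** The polynomials can be constructed in time polynomial in $m$ and $w$. Since the groups are disjoint, each worker performs $O(mw)$ operations, which is no more than in [1]. Following [1], we count real symbols and arithmetic operations. The decoded values for one input may have $O(w\log(2m))$ bits in total, and we claim no saving in bits.

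### C. Schemes with Few Polynomials

The bound (6) is never smaller than $n$, so small values of $D$ need a separate analysis.

**Theorem 2.**

1. *If $w<3^d$, then $D^*(w,d)\le2$. Hence $d^*(w,2)\le\lfloor\log_3w\rfloor+1$.*
2. *For every integer $D\ge5$, we have $d^*(w,D)\le\bigl\lceil\frac{\log w}{2-5/D}\bigr\rceil$.*

*Proof of part 1.* For an integer $j$, let $U_j(S)=\{Y\in S:\ell_S(Y)\ge j\}$. We claim that, for nonempty $S$ and $r\ge-1$,

$$
|S|<2^j(3/2)^{r+1}\quad\Longrightarrow\quad U_j(S)\text{ has rank at most }r. \tag{7}
$$

For $r=-1$, the set $U_j(S)$ is empty because $\ell_S(Y)\le\log|S|<j$. For $r\ge0$ we use induction on $|S|$, and the case of a single point is immediate.

Let $|S|\ge2$ and $\theta=2^j(3/2)^{r+1}$. We have $U_j(S)=U_j(S_0)\cup U_{j-1}(S_1)$. Since $|S_0|<\theta$ and $|S_1|<\theta/2$, both parts have rank at most $r$. Since $|S_0|+|S_1|<\theta$, at least one of

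$$
|S_0|<\tfrac23\theta=2^j(3/2)^r,\qquad |S_1|<\tfrac13\theta=2^{j-1}(3/2)^r
$$

holds. The corresponding part has rank at most $r-1$, which proves (7).

Now take $j=d$ and $r=d-1$. If $|S|<3^d$, then both $L_{d-1}(S)$ and its complement $U_d(S)$ in $S$ have rank at most $d-1$. Lemma 1 supplies the polynomials. ∎

*Proof of part 2.* Let $\gamma\ge1$ and $\lambda=2^\gamma-1\ge1$. For $a\ge b\ge1$, convexity gives $(a+b)^\gamma-a^\gamma\ge(2b)^\gamma-b^\gamma=\lambda b^\gamma$. By induction on $|S|$,

$$
\sum_{Y\in S}\lambda^{\ell_S(Y)}\le|S|^\gamma.
$$

A round of the scheme therefore leaves at most $|S|^\gamma\lambda^{-d}$ points.

Suppose $|S|\le2^{(2-\eta)d}$ with $0<\eta\le1$, and choose $\gamma=1+\eta/2$. The function $\psi(t)=\log(2^{1+t}-1)$ satisfies $\psi(0)=0$, $\psi'(0)=2$ and $\psi''(t)\ge-2\ln2>-2$ for $t\ge0$. Hence $\log\lambda=\psi(\eta/2)\ge\eta-\eta^2/4$, and

$$
\gamma(2-\eta)-\log\lambda\le2-\eta-\eta^2/4.
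$$

So one round replaces $\eta$ by $\eta'=\eta+\eta^2/4$, where

$$
\frac1{\eta'}=\frac1\eta-\frac1{4+\eta}\le\frac1\eta-\frac15.
$$

For the stated degree, we may start with $\eta=5/D$. Within $D-1$ rounds we reach $\eta>1$, so fewer than $2^d$ points remain. All their minority counts are then at most $d-1$, and one more round removes them. ∎

## IV. Nearly Matching Outer Bound

We now show that no choice of groups and polynomials does much better in the worst case.

**Theorem 3.** *For all $w\ge2$ and $d\ge1$,*

$$
D^*(w,d)\ge\frac{w}{60B\log(120B)}.
$$

The proof is given in Appendix A. The hard function has a random support in a cube with $k\approx n/d$ more dimensions than are needed to hold $w$ points. A fixed set of $s$ points lies in this support with probability at most $2^{-ks}$. On the other hand, a threshold set of $s$ points can be described with $O(kB\log(s+1))$ bits. Only threshold sets of size $O(B\log(2B))$ are therefore likely to fit inside the support.

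For fixed $d\ge2$ we have $B=\Theta((\log w)^{d-1})$, so Theorems 1 and 3 give the first row of Table I. They also locate the optimal degree, and hence the security threshold $\beta(d^*(w,D))$.

**Corollary 1.** *Let $w\to\infty$, and let $D=D(w)$ satisfy $1\le D\le w$.*

1. *Let $d_0$ be the least $d\ge1$ with $D\cdot V(n,d-1)\ge w$. If $d_0=o(\sqrt{n/\log n})$, then $|d^*(w,D)-d_0|\le1$ for all large $w$.*
2. *If $D\to\infty$ and $\log D/\log w\to\alpha$, then*
$$
d^*(w,D)=\bigl(H^{-1}(1-\alpha)+o(1)\bigr)\log w.
$$
*The lower bound in this formula also holds without the assumption $D\to\infty$.*

*Proof.* For part 1, (4) gives $V(n,d_0)\ge16V(n,d_0-1)$ for large $w$. By Theorem 1,

$$
D^*(w,d_0+1)\le w/V(n,d_0-1)\le D.
$$

For the other direction we may assume $d_0\ge3$. Take $d=d_0-2$, so that $B=V(n,d_0-3)\le(n+1)^{d_0}$. Then $60\log(120B)=O(d_0\log n)=o(n/d_0)$, while $V(n,d_0-2)/B\ge(n-d_0)/d_0$ by (4). For large $w$, Theorem 3 and the minimality of $d_0$ give

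$$
D^*(w,d_0-2)\ge w/V(n,d_0-2)>D.
$$

For part 2, fix $0<\delta<1/2$ and let $d=\lfloor\delta n\rfloor$. The standard entropy estimate gives $B=2^{(H(\delta)+o(1))n}$. By Theorems 1 and 3,

$$
D^*(w,d)=w^{1-H(\delta)+o(1)}.
$$

For large $w$, this exceeds $D$ if $\delta<H^{-1}(1-\alpha)$, and it is less than $D$ if $\delta>H^{-1}(1-\alpha)$. This proves the lower bound for all $\alpha$ and the upper bound for $\alpha>0$. For $\alpha=0$ we have $H^{-1}(1)=1/2$, and the upper bound follows from part 2 of Theorem 2 because $D\to\infty$. ∎

## V. Extension to General Combining Rules

The master could combine the signs by a rule other than OR. For instance, the coded algebraic normal form scheme of [1] uses XOR. The following bound, proved in Appendix B, even allows the rule to depend on $f$.

**Theorem 4.** *Let $D\ge1$, and let $\mathcal G$ be a family of at most $2^w$ functions $\{0,1\}^D\to\{0,1\}$. Suppose that every Boolean function of weight $w$, on any number of variables, can be written as*

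$$
f(X)=g\bigl(\mathbf 1[P_1(X)>0],\dots,\mathbf 1[P_D(X)>0]\bigr)
$$

*with $g\in\mathcal G$ and real polynomials $P_i$ of degree at most $d$. Then*

$$
D\ge\frac{w}{30(2n+1)B}.
$$

For $w\ge64$ and $D\le w$, the theorem applies to the family of all circuits with at most $t=\lfloor w/(3\log w)\rfloor$ two-input gates. Indeed, such a circuit can be padded to exactly $t$ gates, with the last gate as output. Each gate has at most $16(2w)^2\le w^3$ descriptions, so there are at most $w^{3t}\le2^w$ functions.

For $d=\lfloor\delta n\rfloor$ with fixed $0<\delta<1/2$, the bound of Theorem 4 is again $w^{1-H(\delta)-o(1)}$. As in the proof of Corollary 1, these circuits therefore need worst-case degree at least $(H^{-1}(1-\alpha)-o(1))\log w$ when $D=w^{\alpha+o(1)}$.

## VI. Concluding Remarks and Future Directions

Choosing the groups by minority counts raises the number of satisfying inputs handled by one polynomial of fixed degree $d$ from about $2^d$ to the order of $(\log w)^{d-1}$. For ORs of PTFs, the exponent $d-1$ is optimal in the worst case. The resulting degree is also optimal to first order whenever the number of polynomials grows.

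Two gaps remain. For fixed $d\ge2$, our bounds on $D^*(w,d)$ differ by a factor $O(\log\log w)$. For fixed $D\ge2$, we have not determined the leading constant of $d^*(w,D)/\log w$; for $D=2$, the bounds are $1/2$ and $1/\log3$. It would also be useful to know the tradeoff when each decoded value is limited to a small number of bits.

## Appendix A: Proof of Theorem 3

The first lemma is the counting consequence of Chow's argument [13], [14].

**Lemma 3.** *The cube $\{0,1\}^m$ has at most $(s+1)^{V(m,d)}$ degree-$d$ threshold sets of size $s$, and at most $2^{(m+1)V(m,d)}$ in total.*

*Proof.* For $I\subseteq\{1,\dots,m\}$ with $|I|\le d$, let

$$
\sigma_I(T)=\sum_{X\in T}\prod_{i\in I}X[i].
$$

Suppose that $T$ is the threshold set of a polynomial $P$ of degree at most $d$, and that $T'$ has the same parameters $\sigma_I$. On the cube, $P$ agrees with a multilinear polynomial of degree at most $d$. Its sums over $T$ and $T'$ are therefore equal, so

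$$
\sum_{X\in T\setminus T'}P(X)=\sum_{X\in T'\setminus T}P(X)\le0.
$$

Every term on the left is positive, which forces $T\subseteq T'$. Since $\sigma_\emptyset$ is the size of the set, $T=T'$.

A threshold set is thus determined by $V(m,d)$ integers, each between $0$ and its size. Both bounds follow. ∎

The second lemma bounds the cost of adding dimensions to the cube.

**Lemma 4.** *Let $d\le n/2$ and $k=\lfloor n/d\rfloor$. Then $k\ge2$ and $V(n+k,d)\le15kB$.*

*Proof.* Clearly $k\ge2$. By (4), $V(n,d-i)\le\bigl(\frac d{n-d+1}\bigr)^iV(n,d)$ for $0\le i\le d$. Vandermonde's identity gives

$$
V(n+k,d)=\sum_{i=0}^{d}\binom kiV(n,d-i)\le\Bigl(1+\frac d{n-d+1}\Bigr)^kV(n,d)\le e^2\,V(n,d),
$$

where the last step uses $kd\le n\le2(n-d+1)$. We also have $kd\ge n-d+1\ge(n+1)/2$. Hence (4) gives $V(n,d)\le\frac{n+1}{d}B\le2kB$. The claim follows because $2e^2<15$. ∎

We now prove Theorem 3. If $d>n/2$, the symmetry of the binomial coefficients gives $B\ge2^{n-1}\ge w/2$. The claimed bound is then less than one, and there is nothing to prove.

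Assume $d\le n/2$, and put

$$
k=\lfloor n/d\rfloor,\qquad m=n+k,\qquad s_0=60B\log(120B).
$$

Choose $S$ uniformly among the $w$-element subsets of $\{0,1\}^m$. A fixed set of $s$ points lies in $S$ with probability at most $(w/2^m)^s\le2^{-ks}$. By Lemmas 3 and 4, the probability that $S$ contains a degree-$d$ threshold set of size $s$ is at most

$$
\bigl((s+1)^{15B}\,2^{-s}\bigr)^k. \tag{8}
$$

The function $s/\log(s+1)$ is increasing, and $s_0+1\le(120B)^2$. For $s\ge s_0$ we therefore have

$$
\frac{s}{\log(s+1)}\ge\frac{s_0}{2\log(120B)}=30B.
$$

For these $s$, the quantity (8) is at most $2^{-ks/2}\le2^{-s}$. Its sum over all integers $s\ge s_0$ is at most $2^{1-s_0}<1$.

Consequently, some $S$ contains no degree-$d$ threshold set with $s_0$ or more points. Let $f$ have this support. Every threshold set in a $(D,d)$-representation of $f$ is contained in $S$, and together they cover its $w$ points. Hence $D\ge w/s_0$. ∎

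## Appendix B: Proof of Theorem 4

If $d>n/2$, the claimed bound is again less than one. Otherwise, take $k=\lfloor n/d\rfloor$ and $m=n+k\le2n$. The number of functions of weight $w$ on $m$ variables is

$$
\binom{2^m}{w}\ge\Bigl(\frac{2^m}{w}\Bigr)^w\ge2^{kw}.
$$

Each of them is specified by a member of $\mathcal G$ and $D$ threshold sets. Lemmas 3 and 4, together with $k\ge2$, give

$$
kw\le w+D(m+1)V(m,d)\le\frac{kw}{2}+15k(2n+1)BD.
$$

Rearranging gives $D\ge w/(30(2n+1)B)$. ∎
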